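\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks[1]

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\SG}{\textsf{SG}}
\newcommand{\FG}{\textsf{FG}}
\newcommand{\EP}{\textsf{EP}}
\newcommand{\head}[1]{\emph{\underline{#1}:}}

\title{\bf Tractability of Competition over Multiple Attributes\\ under Logit Choice Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A single seller can optimize several attributes of its products, subject to attribute bounds and resource constraints, by solving a convex conic program.
In most applications, however, the attributes are divided among several parties, each maximizing its own profit.
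We ask whether tractability survives this division.
Call the profit margin that an attribute yields per unit of customer utility its \emph{exchange rate}.
Under the multinomial logit (MNL) model, the static game among multiproduct sellers has a unique equilibrium if each seller's exchange rates differ by a factor of at most $3+2\sqrt2$ and its margins at the lower bounds are not too large. The constant is sharp.
Next we consider the multi-stage fluid game with arbitrary resource networks.
If each party has an unbounded attribute with a common exchange rate on its products, then the equilibrium market shares are unique and solve \emph{one} exponential cone program.
This holds even when several parties control attributes of the same product, and it extends to the nested logit (NL) model.
Without the unbounded attribute, computing an approximate equilibrium is PPAD-hard, even with two sellers and two attributes whose exchange rates are arbitrarily close.
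\end{abstract}

\section{Introduction}
\label{sec:introduction}

Consider a market in which each product is described by several attributes, such as price, delivery time and cancellation terms.
Each attribute trades demand against profit margin.
\citet{ks} showed that a seller who controls all the attributes can optimize them by solving a convex conic program.
Their program accommodates resource constraints that link many periods.
It also accommodates bounds on the attributes, without which one attribute could be traded for another indefinitely.

In the industries that motivate their work, control of the attributes is usually divided:
\begin{itemize}
\item Competing airlines each set the fares and fees of their own itineraries, and each has its own network of flight legs.
\item An online marketplace sets the delivery terms of all products and has limited delivery capacity. Independent sellers set the prices and have limited inventories.
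\item A travel package combines a flight with a hotel stay. Each supplier sets the terms of its own part, and takes part in many packages.
\end{itemize}
Under the MNL model, each party's best response is still given by the conic program of \citet{ks}.
It is natural to ask whether the \emph{equilibrium} is as well behaved, and whether multiple bounded attributes are as harmless here as they are for a single seller.

In this paper, we answer these questions for the static game \SG{} and the multi-stage fluid game \FG.
For \SG, we find exactly how different a seller's exchange rates can be before multiple equilibria can appear (Theorem~\ref{thm:static}).
For \FG{} with an unbounded attribute, we give a single conic program whose primal and dual solutions describe all equilibria (Theorem~\ref{thm:conic}).
There is no restriction on the number of parties, their market shares or their resource networks.
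For \FG{} with bounded attributes, we prove that equilibria exist but are PPAD-hard to approximate (Theorem~\ref{thm:hard}).
Thus the bounds, which cost a single seller only a few linear constraints, can destroy tractability under competition.

The usual arguments do not give these results.
First, convexity of the best-response problems yields existence of an equilibrium, but neither uniqueness nor an algorithm.
Second, uniqueness proofs for logit pricing use the fact that a seller charges one markup on all its products. This fails when different attributes are marginal for different products.
Third, those proofs reduce the game to one equation in one unknown, whereas resource constraints couple the unknowns of all periods.

Section~\ref{sec:literature} reviews earlier work and Section~\ref{sec:formulation} states the results.
Section~\ref{sec:remarks} gives an example and some consequences, and Section~\ref{sec:conclusion} concludes.
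The proofs are in the appendix.

\section{Related Literature}
\label{sec:literature}

\head{A Single Seller}
\citet{song}, \citet{dong} and \citet{lihuh} used market shares as decision variables to make logit pricing problems convex.
\citet{ks} extended this approach to multiple bounded attributes. We use their model and their boundedness condition.
More recently, \citet{phammai} studied constrained pricing under the NL model, and \citet{zhu} studied pricing under finite mixtures of logit models.
Both papers have one decision maker.

\head{Static Competition}
Uniqueness of the price equilibrium among multiproduct firms with logit demand was proved by \citet{konovalov}, \citet{lihuh} and \citet{ns}. The last paper covers a wider class of demand systems.
In our terms, the logit cases of these results have one exchange rate per firm.
\citet{gw} allowed product-specific price sensitivities and obtained existence from log-supermodularity.
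\citet{bf} studied price and service competition among single-product firms, and \citet{quint} studied products assembled from separately priced components.
Our proof of Theorem~\ref{thm:static} follows the aggregative approach of \citet{ns}.
The sharp constant appears to be new, even when price is the only attribute.

\head{Competition with Capacities}
The closest work on the fluid game is \citet{gh}, in which each firm sells one product from one stock.
They prove existence, describe equilibria by shadow prices, and give sufficient conditions for uniqueness.
\citet{mt} and \citet{betancourt} study stochastic games in which prices react to remaining inventories.
We are not aware of an earlier convex program, or a hardness result, for logit competition over resource networks.

\head{Equilibria as Optima}
The idea that an oligopoly maximizes a distorted welfare function appears in \citet{bv} and \citet{slade}. \citet{jt} use it for resource allocation.
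The entropy representations of the MNL and NL models are due to \citet{adt} and \citet{verboven}.
\citet{ns2} give an ordinal potential in prices for the static logit game. Ordinal potentials cannot in general be added over periods.
The function in Theorem~\ref{thm:conic} is concave in market shares and can be added over periods, which is what allows resource constraints.

\head{Complexity of Equilibria}
\citet{hs} proved PPAD-completeness for Bertrand networks, in which each seller posts one price for several markets and equilibria are mixed.
In our instances demand is logit, best responses are unique, and equilibria are pure.
We reduce from the \textsc{Pure-Circuit} problem of \citet{dfhm}, using threshold gates like those of \citet{pp}.

\section{Competition in Product Attributes}
\label{sec:formulation}

In period $t=0,\ldots,T$, a mass $\lambda_t>0$ of customers chooses among the products $j\in\cJ_t$ and a no-purchase option.
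Periods may also represent separate markets.
Each product has at least one attribute.
As in \citet{ks}, attributes are scaled so that product $j$ has \emph{weight} $w_{jt}=\exp(-\sum_k x_{jkt})$, where $x_{jkt}$ is the value of its attribute $k$.
Each $x_{jkt}$ may have a lower bound, an upper bound, both, or neither.
Raising $x_{jkt}$ by one unit raises the profit margin by the \emph{exchange rate} $\phi_{kt}>0$.
For example, the exchange rate of price is the reciprocal of the price sensitivity.
Under the MNL model, the market shares are
\[
d_{jt}\ =\ \frac{w_{jt}}{1+\sum_{j'\in\cJ_t}w_{j't}} .
\]

Each variable $x_{jkt}$ is controlled by one of finitely many players.
Let $\cK_{njt}$ be the set of attributes of product $j$ that player $n$ controls in period $t$, and let $\cJ_{nt}:=\{j\in\cJ_t:\cK_{njt}\ne\varnothing\}$.
Let $D_{nt}:=\sum_{j\in\cJ_{nt}}d_{jt}$.
We say that ownership is \emph{separate} if in each period the sets $\cJ_{nt}$ are disjoint.
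Player $n$ has its own set $\cR_n$ of resources, with capacities $b_r>0$ and usage coefficients $a_{rj}\ge0$.
Given the choices of the others, it chooses its variables within their bounds to solve
\begin{align}
\max\quad&\sum_{t}\lambda_t\sum_{j\in\cJ_{nt}}\Big(\sum_{k\in\cK_{njt}}\phi_{kt}x_{jkt}-\psi_{njt}\Big)d_{jt}\tag{\FG}\\
\text{s.t.}\quad&\sum_{t}\lambda_t\sum_{j\in\cJ_{nt}}a_{rj}d_{jt}\ \le\ b_r&&\forall\ r\in\cR_n.\label{eq:resource}
\end{align}
An \emph{$\varepsilon$-equilibrium} is a profile in which each player's choice is feasible for its problem and within $\varepsilon$ of optimal.
An \emph{equilibrium} is a $0$-equilibrium.
The static game \SG{} is the case of one period and no resources.

We assume throughout that $\phi_{k_1t}\le\phi_{k_2t}$ whenever $k_1,k_2\in\cK_{njt}$, $x_{jk_1t}$ has no upper bound, and $x_{jk_2t}$ has no lower bound.
Otherwise profit is unbounded \citep{ks}.

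Demand depends on a player's choice only through its \emph{indices} $\xi_{njt}:=\sum_{k\in\cK_{njt}}x_{jkt}$.
The best margin at a given index is
\[
m_{njt}(\xi)\ :=\ \max\Big\{\sum_{k\in\cK_{njt}}\phi_{kt}x_{jkt}-\psi_{njt}\ :\ \sum_{k\in\cK_{njt}}x_{jkt}=\xi,\ \ x\text{ within its bounds}\Big\}.
\]
This is a continuous knapsack problem, and by our assumption it has an optimal solution whenever it is feasible.
Thus $m_{njt}$ is concave and piecewise linear on a closed interval, and its slopes are exchange rates.
Every best response solves these knapsack problems.
We therefore identify strategies with indices, and uniqueness refers to indices.

\subsection{\SG{} under the MNL Model}

Let $\underline\phi_n$ be the least exchange rate among the attributes of player $n$.
Let $\overline\phi_n$ be the largest of the following numbers: the exchange rates of player $n$, and, for each of its products whose attributes all have lower bounds, the margin at those lower bounds.
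If these margins are nonpositive, then $\overline\phi_n$ is just the largest exchange rate.

\begin{theorem}
\label{thm:static}
Consider \SG{} under the MNL model with separate ownership. Suppose that each player has a strategy with positive profit.
\begin{enumerate}
\item An equilibrium exists.
\item If $\overline\phi_n\le(3+2\sqrt2)\,\underline\phi_n$ for every $n$, then the equilibrium is unique.
\item The constant $3+2\sqrt2$ cannot be replaced by any larger number, even for two identical players with two products each.
\end{enumerate}
\end{theorem}

\begin{remark}
The sign of a player's profit does not depend on the other players, so the hypothesis can be checked for each player alone.
Nothing is assumed about how the exchange rates of different players compare.
The proof also shows that, for any exchange rates, an equilibrium can be found by bisection in one variable.
\end{remark}

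\subsection{\FG{} with an Unbounded Attribute under the MNL and NL Models}

In the NL model, $\cJ_t$ is partitioned into nests $i$ with parameters $\gamma_{it}>0$.
With $W_{it}:=\sum_{j\in i}w_{jt}$, the shares are
\[
d_{jt}\ =\ \frac{w_{jt}\,W_{it}^{\gamma_{it}-1}}{1+\sum_{i'}W_{i't}^{\gamma_{i't}}},\qquad j\in i.
\]
Let $p_{it}:=\sum_{j\in i}d_{jt}$ and $p_{0t}:=1-\sum_ip_{it}$.
The MNL model is the case of singleton nests with $\gamma_{it}=1$.
We use two conditions.

\medskip
\noindent Condition (i): Each set $\cJ_{nt}$ is a union of nests.

\noindent Condition (ii): There are numbers $\kappa_n>0$ and $\tau_t>0$ with the following property. For each $j\in\cJ_{nt}$, with $j$ in nest $i$, the set $\cK_{njt}$ contains an attribute with no bounds and with exchange rate $\kappa_n\tau_t\gamma_{it}$.
\medskip

Condition (i) always holds under the MNL model.
Condition (ii) holds, for example, if each player sets an unrestricted charge on each of its products, and customers have one price coefficient $\beta_t$ in each period.
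Indeed, in the random utility form of the NL model the price sensitivity in nest $i$ is $\beta_t/\gamma_{it}$, so we can take $\kappa_n=1$ and $\tau_t=1/\beta_t$.
Players may have any number of further attributes.

Under Condition (ii), a change of index can be absorbed by the unbounded attribute. Hence
\[
m_{njt}(\xi)=\kappa_n\tau_t(\gamma_{it}\xi-c_{njt})\quad\text{for all }\xi\in\mathbb R,\qquad\text{where } c_{njt}:=-m_{njt}(0)/(\kappa_n\tau_t).
\]
With $0\ln0:=0$, define the entropy
\[
E_t(d)\ :=\ -p_{0t}\ln p_{0t}-\sum_ip_{it}\ln p_{it}+\sum_i\gamma_{it}\sum_{j\in i}d_{jt}\ln\frac{p_{it}}{d_{jt}},
\]
and consider the equilibrium program
\begin{align}
\max_{d}\quad&\sum_t\lambda_t\tau_t\Big[E_t(d)-\sum_n\sum_{j\in\cJ_{nt}}c_{njt}d_{jt}+\sum_n\ln(1-D_{nt})\Big]\tag{\EP}\\
\text{s.t.}\quad&\eqref{eq:resource}\text{ for every player }n,\qquad d\ge0,\qquad p_{0t}\ge0\quad\forall\ t.\nonumber
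\end{align}
Let $\cK_{\exp}$ be the exponential cone, that is, the closure of $\{(y_1,y_2,y_3):y_3\le y_2\ln(y_1/y_2),\ y_1,y_2>0\}$.
Each nonlinear term of \EP{} can be replaced by a new variable $e$ and one of the constraints
\[
(1,p_{0t},e)\in\cK_{\exp},\quad(1,p_{it},e)\in\cK_{\exp},\quad(p_{it},d_{jt},e)\in\cK_{\exp},\quad(1-D_{nt},1,e)\in\cK_{\exp}.
\]
Thus \EP{} is a convex conic program.

\begin{theorem}
\label{thm:conic}
Suppose that Conditions (i) and (ii) hold.
\begin{enumerate}
\item \EP{} has a unique optimal solution $d^*$. It satisfies $d^*>0$ and $p^*_{0t}>0$ for all $t$.
\item \FG{} has an equilibrium, and every equilibrium has market shares $d^*$.
\item The equilibria are exactly the profiles given by
\begin{equation}
\label{eq:equilibrium}
\gamma_{it}\,\xi_{njt}\ =\ c_{njt}+\frac1{1-D_{nt}}+\frac1{\tau_t}\sum_{r\in\cR_n}a_{rj}\nu_r,\qquad j\in i\subseteq\cJ_{nt},
\end{equation}
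where $D_{nt}$ is evaluated at $d^*$ and $\nu$ is any vector of optimal multipliers for the resource constraints of \EP.
\item If ownership is separate, then the equilibrium is unique.
\end{enumerate}
\end{theorem}

\subsection{\FG{} with Bounded Attributes under the MNL Model}

Now we drop Condition (ii). Equilibria still exist, provided that players can always reduce their sales.

\begin{lemma}
\label{lem:exist}
Consider \FG{} under the MNL model with separate ownership. Suppose that every product has an attribute with no upper bound.
Then each player has a unique best response to any strategies of the others, and an equilibrium exists.
If the bounds are rational, then for each $\varepsilon>0$ there is an $\varepsilon$-equilibrium with rational attribute values.
\end{lemma}

However, they are hard to find.

\begin{theorem}
\label{thm:hard}
For every rational $\varrho>1$ there is a constant $\varepsilon>0$ such that finding an $\varepsilon$-equilibrium of \FG{} under the MNL model is PPAD-hard.
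This holds for instances that satisfy the hypotheses of Lemma~\ref{lem:exist} and have
\begin{enumerate}
\item two players, each with at most one product in each period;
\item $\lambda_t=1$ and $a_{rj}\in\{0,1,2,40\}$;
\item two attributes, with exchange rates $1$ and $\varrho$ in all periods.
\end{enumerate}
It also holds if there is only one attribute, with exchange rate $1$, that has a lower bound for some products.
\end{theorem}

\begin{remark}
The source of hardness is a product at a kink of its margin function, where one attribute is exhausted and the next is not yet worth using.
Such a product does not react to small changes in its owner's bid prices, but its sales still react to the rival's attributes.
It therefore carries a signal in one direction only, like a wire in a circuit.
In the one-attribute instances, deleting the lower bounds gives a game covered by Theorem~\ref{thm:conic}.
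\end{remark}

\section{Remarks}
\label{sec:remarks}

\head{A static game with three equilibria}
The following example proves part 3 of Theorem~\ref{thm:static}.
It uses the description of best responses in Appendix~\ref{app:static}.

\begin{example}
\label{ex:three}
Let $\varrho>3+2\sqrt2$. Two identical players have two products each.
Every product has an attribute with exchange rate $1$ that is bounded only below, and an attribute with exchange rate $\varrho$ that is bounded only above.
Thus $\overline\phi_n/\underline\phi_n=\varrho$.
Each margin function $m_j$ is defined on $\mathbb R$, with slope $\varrho$ to the left of a kink and slope $1$ to the right.

Take $L>0$, and let $\xi^*:=-\ln L$ and $z^*:=(1+\varrho)L/(1+2L)$.
Choose the bounds so that the kink of $m_1$ is to the left of $\xi^*$ and the kink of $m_2$ is to the right.
Choose the costs so that $m_1(\xi^*)=z^*+1$ and $m_2(\xi^*)=z^*+\varrho$.
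Let $B(W)$ be the total weight of the best response to a rival with total weight $W$.
By \eqref{eq:foc} and \eqref{eq:root}, the best response to $W=2L$ is $(\xi^*,\xi^*)$, so $B(2L)=2L$.
By \eqref{eq:slope},
\[
B'(2L)\ =\ \frac{(1+\varrho)(1+1/\varrho)L^2}{(1+2L)(1+4L)}\ \longrightarrow\ \frac{(1+\varrho)^2}{8\varrho}\ >\ 1\qquad\text{as }L\to\infty.
\]
The function $B$ is continuous and bounded, and $B(0)>0$.
Hence for large $L$ it has a further fixed point on each side of $2L$.
Each fixed point gives a symmetric equilibrium.
\end{example}

\head{The equilibrium program contains the monopoly program}
With one player we have $1-D_{nt}=p_{0t}$, and under the MNL model
$E_t(d)+\ln p_{0t}=\sum_jd_{jt}\ln(p_{0t}/d_{jt})$.
The objective of \EP{} is then proportional to the seller's profit, and \EP{} is the fluid problem of \citet{ks} in market shares.
With several players, the single term $\ln p_{0t}$ is replaced by one term $\ln(1-D_{nt})$ for each player.
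Thus, under Condition (ii), competition costs one cone per player and period.

\head{Equilibrium bid prices}
In Theorem~\ref{thm:conic}, the bid price of resource $r\in\cR_n$ is $\kappa_n\nu_r$.
The vector $\nu$ is a supergradient of the optimal value of \EP, which is concave in $b$.
Hence $\sum_r(b_r-b_r')(\nu_r-\nu_r')\le0$ for equilibria under any two capacity vectors $b$ and $b'$.
In particular, enlarging one resource never raises its bid price, even after all players have adjusted.

\section{Conclusion}
\label{sec:conclusion}

We have studied multi-attribute profit maximization when control of the attributes is divided.
With a suitable unbounded attribute, the equilibrium of the fluid game is obtained from one conic program, as the optimum of a single seller is.
With bounded attributes, each best response remains a convex problem, but the equilibrium becomes PPAD-hard to approximate.
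In the static game, differences in exchange rates preserve uniqueness up to the factor $3+2\sqrt2$ and no further.

Our equilibria are open-loop, and we have not treated the Markov chain choice model.
We also leave open the complexity of the fluid game when every margin function is affine but the exchange rates lack the product form in Condition (ii).

\begin{thebibliography}{99}
\bibitem[Anderson et~al.(1988)]{adt} S.~P. Anderson, A.~de Palma, and J.-F. Thisse. A representative consumer theory of the logit model. \emph{International Economic Review}, 29, 1988.
\bibitem[Bergstrom and Varian(1985)]{bv} T.~C. Bergstrom and H.~R. Varian. Two remarks on Cournot equilibria. \emph{Economics Letters}, 19, 1985.
\bibitem[Bernstein and Federgruen(2004)]{bf} F.~Bernstein and A.~Federgruen. A general equilibrium model for industries with price and service competition. \emph{Operations Research}, 52, 2004.
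\bibitem[Betancourt et~al.(2024)]{betancourt} J.~M. Betancourt, A.~Horta\c{c}su, A.~\"Ory, and K.~R. Williams. Dynamic price competition with capacity constraints. NBER Working Paper 32673, 2024.
\bibitem[Deligkas et~al.(2022)]{dfhm} A.~Deligkas, J.~Fearnley, A.~Hollender, and T.~Melissourgos. Pure-Circuit: Strong inapproximability for PPAD. In \emph{FOCS}, 2022. arXiv:2209.15149.
\bibitem[Dong et~al.(2009)]{dong} L.~Dong, P.~Kouvelis, and Z.~Tian. Dynamic pricing and inventory control of substitute products. \emph{Manufacturing \& Service Operations Management}, 11, 2009.
\bibitem[Gallego and Hu(2014)]{gh} G.~Gallego and M.~Hu. Dynamic pricing of perishable assets under competition. \emph{Management Science}, 60, 2014.
\bibitem[Gallego and Wang(2014)]{gw} G.~Gallego and R.~Wang. Multiproduct price optimization and competition under the nested logit model with product-differentiated price sensitivities. \emph{Operations Research}, 62, 2014.
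\bibitem[Hajiaghayi and Shin(2026)]{hs} M.~Hajiaghayi and S.~Shin. Settling the time and structural complexity of Bertrand networks. arXiv:2611.22216, 2026.
\bibitem[Johari and Tsitsiklis(2004)]{jt} R.~Johari and J.~N. Tsitsiklis. Efficiency loss in a network resource allocation game. \emph{Mathematics of Operations Research}, 29, 2004.
\bibitem[Kleywegt and Shao(2020)]{ks} A.~J. Kleywegt and H.~Shao. Tractable profit maximization over multiple attributes under discrete choice models. arXiv:2007.09193, 2020.
\bibitem[Konovalov and S\'andor(2010)]{konovalov} A.~Konovalov and Z.~S\'andor. On price equilibrium with multi-product firms. \emph{Economic Theory}, 44, 2010.
\bibitem[Li and Huh(2011)]{lihuh} H.~Li and W.~T. Huh. Pricing multiple products with the multinomial logit and nested logit models: Concavity and implications. \emph{Manufacturing \& Service Operations Management}, 13, 2011.
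\bibitem[Mart\'inez-de-Alb\'eniz and Talluri(2011)]{mt} V.~Mart\'inez-de-Alb\'eniz and K.~Talluri. Dynamic price competition with fixed capacities. \emph{Management Science}, 57, 2011.
\bibitem[Nocke and Schutz(2018)]{ns} V.~Nocke and N.~Schutz. Multiproduct-firm oligopoly: An aggregative games approach. \emph{Econometrica}, 86, 2018.
\bibitem[Nocke and Schutz(n.d.)]{ns2} V.~Nocke and N.~Schutz. Oligopoly, complementarities, and transformed potentials. Working paper.
\bibitem[Papadimitriou and Peng(2021)]{pp} C.~Papadimitriou and B.~Peng. Public goods games in directed networks. In \emph{EC}, 2021.
\bibitem[Pham and Mai(2026)]{phammai} H.~G. Pham and T.~Mai. Constrained nested-logit pricing: An exact reformulation and global optimization method. arXiv:2611.09023, 2026.
\bibitem[Quint(2014)]{quint} D.~Quint. Imperfect competition with complements and substitutes. \emph{Journal of Economic Theory}, 152, 2014.
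\bibitem[Slade(1994)]{slade} M.~E. Slade. What does an oligopoly maximize? \emph{Journal of Industrial Economics}, 42, 1994.
\bibitem[Song and Xue(2007)]{song} J.-S. Song and Z.~Xue. Demand management and inventory control for substitutable products. Working paper, Duke University, 2007.
\bibitem[Verboven(1996)]{verboven} F.~Verboven. The nested logit model and representative consumer theory. \emph{Economics Letters}, 50, 1996.
\bibitem[Zhu et~al.(2026)]{zhu} H.~Zhu, T.~He, and M.~Tawarmalani. Optimal pricing under logit-based choice model. arXiv:2611.37009, 2026.
\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:static}}
\label{app:static}

\begin{proof}
\emph{Best responses.}
Fix a player and omit the subscripts $n$ and $t$.
Set $m_j=-\infty$ outside its domain, and let $\partial m_j$ be its superdifferential.
For $z\in\mathbb R$, the function $(m_j(\xi)-z)e^{-\xi}$ is strictly concave in $w=e^{-\xi}$, because it is a minimum of finitely many functions $-\phi w\ln w+\text{const}\cdot w$.
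Thus $\xi$ maximizes it if and only if
\begin{equation}
\label{eq:foc}
m_j(\xi)-z\ \in\ \partial m_j(\xi).
\end{equation}
The graph of $\xi\mapsto m_j(\xi)-\partial m_j(\xi)$ is an increasing polygonal curve that takes every real value.
It is vertical at kinks and at finite ends of the domain, and elsewhere it has slope $m_j'$.
Hence \eqref{eq:foc} has a unique solution $\xi_j(z)$, which is continuous, nondecreasing and piecewise linear with finitely many pieces.
Let $\sigma_j(z):=m_j(\xi_j(z))-z$.
On each piece, either $\xi_j'=0$, or $\sigma_j$ is an exchange rate and $\xi_j'=1/\sigma_j$.

Let $w_j:=e^{-\xi_j(z)}$, $W:=\sum_jw_j$ and $g(z):=\sum_j\sigma_jw_j$.
Differentiating on each piece gives $g'=-W$. Since positive profit is possible, $g(0)>0$.
Let $A>0$ be the total weight of all other alternatives, including the no-purchase option.
A strategy $\xi$ earns at least $z$ if and only if $\sum_j(m_j(\xi_j)-z)e^{-\xi_j}\ge zA$, and the maximum of the left side is $g(z)$.
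Hence the unique best response is $\xi(z)$, where $z>0$ is the unique root of
\begin{equation}
\label{eq:root}
g(z)\ =\ zA.
\end{equation}
Implicit differentiation gives $dz/dA=-z/(A+W)$.
So the best-response weight $W$ is a continuous, nondecreasing function of $A\in(0,\infty)$, bounded by its value at $z=0$.
Except at finitely many points,
\begin{equation}
\label{eq:slope}
\frac{dW}{dA}\ =\ \frac{z}{A+W}\sum_jw_j\xi_j'\ =\ \frac{\big(\sum_j\sigma_jw_j\big)\big(\sum_jw_j\xi_j'\big)}{A(A+W)}.
\end{equation}

\emph{Existence.}
For player $n$, the map $A\mapsto H:=A+W$ is an increasing homeomorphism from $(0,\infty)$ onto an interval $(H_n,\infty)$.
Write $W_n(H)$ for the best-response weight as a function of $H$.
Equilibria correspond one to one to zeros of
\[
F(H)\ :=\ 1+\sum_nW_n(H)-H,\qquad H>\max_nH_n .
\]
As $H\downarrow\max_nH_n$, we have $H-W_n(H)\to0$ for some $n$, so $F(H)$ becomes positive.
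As $H\to\infty$, $F(H)\to-\infty$.
Since $F$ is continuous, it has a zero.

\emph{Uniqueness.}
Again fix a player. For $z>0$ we have $\sigma_j\le\overline\phi$.
Indeed, if $\xi_j(z)$ is the lower end of the domain, then $\sigma_j$ is less than the margin there.
Otherwise $\sigma_j$ is at most the left slope of $m_j$.
Hence $\tilde\sigma_j:=\max\{\sigma_j,\underline\phi\}$ lies in $[\underline\phi,\overline\phi]$, and $0\le\xi_j'\le1/\tilde\sigma_j$.
The Kantorovich inequality gives
\[
\Big(\sum_j\tilde\sigma_jw_j\Big)\Big(\sum_j\frac{w_j}{\tilde\sigma_j}\Big)\ \le\ \frac{(\underline\phi+\overline\phi)^2}{4\,\underline\phi\,\overline\phi}\,W^2\ \le\ 2W^2,
\]
where the last step uses $\overline\phi/\underline\phi\le3+2\sqrt2$.
Let $D_n:=W_n(H)/H$. By \eqref{eq:slope}, $dW_n/dA\le2D_n^2/(1-D_n)$. Therefore
\[
W_n'(H)\ \le\ f(D_n),\qquad\text{where}\quad f(D):=\frac{2D^2}{1-D+2D^2}.
\]

We claim that $\sum_nD_n<1$ implies $\sum_nf(D_n)<1$.
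The ratio $f(D)/D=2/(1/D-1+2D)$ is increasing on $(0,1/2]$ and equals $1$ at $1/2$.
This proves the claim when all $D_n\le1/2$.
Suppose instead that $D_1=D>1/2$.
The other shares sum to less than $1-D<1/2$, so the same monotonicity gives $\sum_{n\ne1}f(D_n)<f(1-D)$.
Moreover $f(D)+f(1-D)\le1$, because
\[
\frac{f(D)}{1-f(D)}\cdot\frac{f(1-D)}{1-f(1-D)}\ =\ \frac{2D^2}{1-D}\cdot\frac{2(1-D)^2}{D}\ =\ 4D(1-D)\ \le\ 1.
\]
This proves the claim.

Now $\sum_nD_n<1$ is equivalent to $F(H)<1$.
So, except at finitely many points, $F'<0$ wherever $F<1$.
Thus $F$ is strictly decreasing near each of its zeros, and a continuous function with this property has at most one zero on an interval.
This proves part 2. Part 3 is Example~\ref{ex:three}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:conic}}

\begin{proof}
\emph{The program.}
Every term of the objective is concave and upper semicontinuous, with $\ln0=-\infty$.
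The first two terms of $E_t$ are strictly concave in the nest shares.
For fixed nest shares, the last term is strictly concave in the product shares.
The feasible set is compact. Since $b>0$, it contains a point $d^\circ>0$ with all $p^\circ_{0t}>0$.
So there is a unique optimal solution $d^*$, and its value is finite.

Suppose that some $p^*_{0t}$ or $d^*_{jt}$ is zero, and move from $d^*$ a small fraction $s$ of the way to $d^\circ$.
One of the terms $-p_{0t}\ln p_{0t}$, $-p_{it}\ln p_{it}$ and $d_{jt}\ln(p_{it}/d_{jt})$ gains an amount of order $s\ln(1/s)$.
By concavity, every other term loses at most $O(s)$.
This contradicts optimality and proves part 1.

\emph{An identity.}
Omit $t$. The NL model gives $p_i/p_0=W_i^{\gamma_i}$ and $d_j/p_i=w_j/W_i$, and these equations determine the weights from the shares and conversely.
Also $-\ln w_j=\sum_{n:j\in\cJ_n}\xi_{nj}$.
Hence a profile has shares $d$ if and only if
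\begin{equation}
\label{eq:inverse}
\gamma_i\sum_{n:\,j\in\cJ_n}\xi_{nj}\ =\ \ln\frac{p_0}{p_i}+\gamma_i\ln\frac{p_i}{d_j}\ =\ \frac{\partial E}{\partial d_j}\qquad\text{for all }i\text{ and }j\in i.
\end{equation}

\emph{Best responses.}
Fix the strategies of all players except $n$.
By Condition (i), each nest either lies in $\cJ_n$ or has fixed weights.
So $p_0=(1-D_n)/A$, where $A:=1+\sum_{i\not\subseteq\cJ_n}W_i^{\gamma_i}$ is a constant.
By \eqref{eq:inverse}, the indices of player $n$ correspond one to one to its shares $(d_j)_{j\in\cJ_n}$ in the open set $\{d_j>0,\ D_n<1\}$, through
\[
\gamma_i\xi_{nj}\ =\ \ln\frac{1-D_n}{p_i}+\gamma_i\ln\frac{p_i}{d_j}+\text{const}_j .
\]
The player's profit in the period, divided by $\lambda\kappa_n\tau$, is therefore
\[
\sum_{i\subseteq\cJ_n}\Big[p_i\ln\frac{1-D_n}{p_i}+\gamma_i\sum_{j\in i}d_j\ln\frac{p_i}{d_j}\Big]+\sum_{j\in\cJ_n}(\text{const}_j-c_{nj})\,d_j .
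\]
This function is concave. Its derivative with respect to $d_j$ is
\[
\gamma_i\xi_{nj}-c_{nj}-1-\frac{D_n}{1-D_n}\ =\ \gamma_i\xi_{nj}-c_{nj}-\frac1{1-D_n}.
\]
The constraints \eqref{eq:resource} are linear in the shares, so the Karush--Kuhn--Tucker (KKT) conditions are necessary and sufficient.
Write the multiplier of $r\in\cR_n$ as $\kappa_n\nu_r$.
Then a profile is an equilibrium if and only if its shares satisfy all resource constraints, and \eqref{eq:equilibrium} holds at these shares for some $\nu\ge0$ that satisfies complementary slackness.

\emph{Equivalence.}
At a point with $d>0$ and all $p_{0t}>0$, the KKT conditions of \EP{} are feasibility, $\nu\ge0$, complementary slackness, and
\begin{equation}
\label{eq:kkt}
\frac{\partial E_t}{\partial d_{jt}}\ =\ \sum_{n:\,j\in\cJ_{nt}}\Big[c_{njt}+\frac1{1-D_{nt}}+\frac1{\tau_t}\sum_{r\in\cR_n}a_{rj}\nu_r\Big]\qquad\forall\ j,\,t.
\end{equation}
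Given an equilibrium, sum \eqref{eq:equilibrium} over $n$ and use \eqref{eq:inverse} to obtain \eqref{eq:kkt}.
So its shares are $d^*$, and $\nu$ is a vector of optimal multipliers.

Conversely, optimal multipliers $\nu$ exist because the constraints are linear and the objective is differentiable at $d^*$.
Take any such $\nu$ and define a profile by \eqref{eq:equilibrium}.
By \eqref{eq:kkt} and \eqref{eq:inverse}, this profile has shares $d^*$. Hence it is an equilibrium.
This proves parts 2 and 3.
Under separate ownership, the sum in \eqref{eq:inverse} has one term, so $d^*$ determines the indices.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:exist}}

\begin{proof}
Fix a player, and let $A_t\ge1$ be the total weight of the other alternatives in period $t$.
In terms of its shares, its indices are $\xi_{jt}=\ln((1-D_t)/(A_td_{jt}))$.
Each $m_{jt}$ increases to $+\infty$.
Let $-\ln\overline w_{jt}$ be the least index at which $m_{jt}\ge0$.

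Lowering one of the player's shares, with its other shares fixed, raises all its indices in that period and preserves feasibility.
So if a product has a negative margin, lowering its share until the margin is zero strictly increases profit.
We may thus restrict attention to the compact convex set
\[
C(A)\ :=\ \{d\ge0\ :\ \eqref{eq:resource}\text{ holds},\ \ A_td_{jt}\le\overline w_{jt}(1-D_t)\ \ \forall\ j,t\},
\]
where zero shares are allowed for now.
On this set $1-D_t\ge1/(1+\sum_j\overline w_{jt})$.
The correspondence $C$ has a closed graph.
It is also lower hemicontinuous, since $d\in C(A)$ implies $\min\{1,\min_tA_t/A_t'\}\,d\in C(A')$.

Define $d_{jt}m_{jt}(\xi_{jt})$ to be $0$ when $d_{jt}=0$. Then this term is continuous in $(A,d)$.
It is the perspective of a strictly concave function of $d_{jt}/(1-D_t)$.
Distinct share vectors differ in at least one such ratio, so profit is strictly concave in $d$.
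By Berge's theorem, the unique maximizer is continuous in $A$.
It is positive by the argument used for \EP: moving a fraction $s$ of the way to a positive point of $C(A)$ gains order $s\ln(1/s)$ on a zero share and loses $O(s)$ elsewhere.
So it is the unique best response.

The best-response weights $A_td_{jt}/(1-D_t)$ define a continuous map from $\prod_{j,t}[0,\overline w_{jt}]$ to itself, with positive values.
Brouwer's theorem gives an equilibrium.

Finally, multiplying a player's shares by $1-s$ raises its margins.
So multiplying the capacities by $1-s$ lowers its best-response value by at most the fraction $s$.
This value is bounded and continuous in $A$.
Hence, for small $s>0$, an equilibrium for the capacities $(1-s)b$ is an $(\varepsilon/2)$-equilibrium for $b$ in which all resource constraints are slack.
Rounding it finely enough gives a rational $\varepsilon$-equilibrium.
\end{proof}

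\subsection{Proof of Theorem~\ref{thm:hard}}

An instance of \textsc{Pure-Circuit} consists of nodes and gates, and each node is the output of exactly one gate.
The task is to label the nodes with $0$, $1$ or $\bot$ so that every gate is satisfied:
\begin{itemize}
\item A NOR gate has two inputs and one output. If both inputs are $0$, the output must be $1$. If some input is $1$, the output must be $0$.
\item A PURIFY gate has one input and two outputs. At least one output must be in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs must equal it.
\end{itemize}
This problem is PPAD-complete, even if each node has total degree at most four in the graph that joins the inputs of each gate to its outputs \citep[Theorem 2.1 and Remark 2]{dfhm}.

\begin{proof}
\emph{The construction.}
We give each node $v$ a set $I(v)$ of inputs and a threshold $\theta_v$.
The output of a NOR gate has the two inputs of the gate and threshold $0.5$.
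For each PURIFY gate with input $u$, add a node $u'$ with $I(u')=\{u\}$ and threshold $0.5$.
The two outputs of the gate have the single input $u'$, and thresholds $0.3$ and $0.7$.
Each node lies in at most four sets $I(v)$.

A \emph{flexible} product has only attribute 1, with exchange rate $1$ and no bounds.
A \emph{sticky} product has attribute 1 with $x_1\ge0$, and attribute 2, with exchange rate $\varrho$ and $x_2\le0$.
Its cost parameter is chosen so that
\[
m(\xi)\ =\ M+\min\{\xi,\varrho\xi\},\qquad M:=\tfrac34(1+\varrho).
\]
For the one-attribute version, take $\varrho=2$ and delete attribute 2, which restricts $m$ to $\xi\ge0$.

For each node $v$ there are three periods. The table lists their products and names the market shares.
\begin{center}
\begin{tabular}{c|l|l}
Period&Player 1&Player 2\\\hline
$(v,0)$&flexible, $m=\xi+2$, share $1/2+Y_v$&none\\
$(v,1)$&flexible, $m=\xi+3/2$, share $1/3+Q_v$&sticky, share $1/3+S_v$\\
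$(v,2)$&sticky, share $1/3+S_v'$&flexible, $m=\xi+3/2$, share $1/3+Q_v'$
\end{tabular}
\end{center}
Let $\eta>0$ be a small rational constant that depends only on $\varrho$.
For each $v$ there are three resources:
\begin{align}
Y_v+40\sum_{u\in I(v)}S_u'\ &\le\ 640\,\theta_v\eta&&\text{(player 1, multiplier $\mu_v$),}\label{eq:R1}\\
Y_v+Q_v\ &\le\ -59\eta&&\text{(player 1, multiplier $\nu_v$),}\label{eq:R2}\\
Q_v'+2S_v\ &\le\ 0&&\text{(player 2, multiplier $\nu_v'$).}\label{eq:R3}
\end{align}
In terms of the shares, these have the form \eqref{eq:resource} with positive rational capacities.
Let $\delta:=\eta^2$ and $\varepsilon:=\eta^4$.
Constants in $O(\cdot)$ depend only on $\varrho$.

\emph{Optimality conditions.}
Fix an $\varepsilon$-equilibrium.
A hat marks a quantity of a player under its exact best response to the rival's given strategy.
The multipliers refer to these best responses.
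A product with share $s$, facing other alternatives of total weight $A$, earns $s\,m(\ln((1-s)/(As)))$.
The second derivative of $s\ln((1-s)/s)$ is $-1/(s(1-s)^2)\le-27/4$, and $m$ is a minimum of affine functions with slopes at least $1$.
So each player's profit is strongly concave in its shares with modulus $27/4$, on a convex feasible set.
Therefore every share differs from its hatted version by at most $\sqrt{8\varepsilon/27}\le\delta$.

Define
\[
h_0(Y):=\ln\frac{1/2-Y}{1/2+Y}+2-\frac1{1/2-Y},\qquad
h(Q):=\ln\frac{2/3-Q}{2(1/3+Q)}+\frac32-\frac1{2/3-Q}.
\]
Both functions vanish at $0$ and have derivative at most $-27/4$. Also $h_0'(0)=-8$ and $h'(0)=-27/4$.
The KKT condition in period $(v,0)$ is
\begin{equation}
\label{eq:Y}
h_0(\hat Y_v)=\mu_v+\nu_v,\qquad\text{and so}\quad\hat Y_v\le0.
\end{equation}

Now consider any two-player period, and omit subscripts and primes.
Let $q=1/3+Q$, $s=1/3+S$ and $d_0=1-q-s$ be the shares, and let $\Delta:=s-d_0=2S+Q$.
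The flexible product faces the weight $A=1+s/d_0=2+\Delta/d_0$, and its KKT condition is
\begin{equation}
\label{eq:flex}
h(\hat Q)-\ln(A/2)\ =\ \nu\ \ge\ 0.
\end{equation}
At index $0$, the sticky product would have share $s^\circ:=d_0/(1-s+d_0)$.
Its best-response index $\hat\xi$ has the sign of $s^\circ-\hat s$. Moreover
\begin{equation}
\label{eq:Delta}
s-s^\circ\ =\ \Delta\cdot\frac{1-s}{1-s+d_0},\qquad\text{where the fraction lies in }(1/2,1).
\end{equation}
Let $c\ge0$ be the bid-price cost of the sticky product.
Thus $c=2\nu_v'$ in period $(v,1)$, and $c=40\sum_{v':\,v\in I(v')}\mu_{v'}$ in period $(v,2)$.
Its KKT condition gives
\begin{equation}
\label{eq:sticky}
\hat\xi<0\ \Longrightarrow\ c<M-\frac{\varrho}{2/3-\hat S},\qquad\qquad
\hat\xi>0\ \Longrightarrow\ c>M-\frac1{2/3-\hat S}.
\end{equation}

\emph{Step 1: every sticky product has $\hat\xi\ge0$.}
Since $A\ge1$ and $h(1/6)<-\ln2$, \eqref{eq:flex} gives $\hat Q<1/6$. So $q<1/2+\delta$.

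Suppose that $\hat\xi<0$. Then $s>s^\circ-\delta$, so $\Delta>-2\delta$ by \eqref{eq:Delta}.
By \eqref{eq:sticky} and $c\ge0$, we have $\hat S<-\zeta$, where $\zeta:=2(\varrho-1)/(3(\varrho+1))$.
Since $Q=\Delta-2S$, it follows that $\hat Q>2\zeta-5\delta>\zeta$. Hence $h(\hat Q)<-6\zeta$.
On the other hand, $A>2-10\delta$.
This is clear if $\Delta\ge0$, and otherwise it follows from $d_0>(1-q)/2>1/5$.
Then \eqref{eq:flex} gives $h(\hat Q)>\ln(1-5\delta)$, a contradiction for small $\eta$.

Thus $\hat s\le s^\circ$, and so $\Delta\le2\delta$.
Hence $d_0=(1-q-\Delta)/2>1/5$ and $\ln(A/2)\le5\delta$.
In every two-player period we now have
\begin{equation}
\label{eq:onesided}
S\le-Q/2+\delta,\qquad\text{and}\qquad\nu=0\ \Longrightarrow\ \hat Q\ge-\delta.
\end{equation}

\emph{Step 2: every sticky product has $\hat\xi=0$.}
If $\nu_v>0$, then \eqref{eq:R2} is tight at the best response, and \eqref{eq:Y} gives $\hat Q_v\ge-59\eta$.
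By \eqref{eq:onesided}, this bound also holds if $\nu_v=0$, and it implies $\hat S_v\le O(\eta)$.
If $\nu_v'>0$, then $\hat Q_v'=-2\hat S_v\ge-O(\eta)$.
By \eqref{eq:onesided}, this bound also holds if $\nu_v'=0$, and it implies $\hat S_v'\le O(\eta)$.
If $\mu_v>0$, then \eqref{eq:R1} is tight, so $\hat Y_v\ge-O(\eta)$.
With \eqref{eq:Y}, this shows that $\mu_v=O(\eta)$ for all $v$.

By \eqref{eq:sticky} and these bounds, $\hat\xi>0$ would require $c>\frac34(\varrho-1)-O(\eta)$.
In period $(v,2)$ we have $c=O(\eta)$, so $\hat\xi=0$.
Then $|\Delta|\le2\delta$ in that period, and \eqref{eq:flex} gives $\nu_v'=h(\hat Q_v')+O(\delta)\le O(\eta)$.
So $c=O(\eta)$ and $\hat\xi=0$ in period $(v,1)$ as well.
Consequently $|\Delta|\le2\delta$ in every two-player period, and
\begin{equation}
\label{eq:twosided}
\hat S=-\hat Q/2+O(\delta),\qquad\nu=h(\hat Q)+O(\delta),\qquad\hat Q\le O(\delta).
\end{equation}

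\emph{Step 3: player 2 copies player 1.}
By \eqref{eq:R3} and \eqref{eq:twosided}, $\hat Q_v'\le-2\hat S_v=\hat Q_v+O(\delta)$, with equality if $\nu_v'>0$.
If $\nu_v'=0$, then $\hat Q_v'\ge-\delta\ge\hat Q_v-O(\delta)$.
In both cases $\hat Q_v'=\hat Q_v+O(\delta)$.
Define
\[
X_v\ :=\ -\,Q_v/(32\eta).
\]
Then $X_v\ge-O(\eta)$ and $\hat S_v'=16\eta X_v+O(\eta^2)$.
At the best response of player 1, the slack of \eqref{eq:R1} is therefore
\begin{equation}
\label{eq:slack}
640\,\eta\Big(\theta_v-\sum_{u\in I(v)}X_u\Big)-\hat Y_v+O(\eta^2).
\end{equation}

\emph{Step 4: player 1 evaluates the thresholds.}
Suppose that $\sum_{u\in I(v)}X_u\le\theta_v-0.1$.
Since $\hat Y_v\le0$, the slack \eqref{eq:slack} is positive, so $\mu_v=0$.
If also $\nu_v=0$, then $\hat Y_v=0$ and $\hat Q_v\ge-\delta$, which violates \eqref{eq:R2}.
So $\hat Y_v+\hat Q_v=-59\eta$. Both terms are at most $O(\delta)$, so both are $O(\eta)$.
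By \eqref{eq:Y} and \eqref{eq:twosided}, $h_0(\hat Y_v)=h(\hat Q_v)+O(\delta)$.
Expanding at $0$ gives $8\hat Y_v=\frac{27}4\hat Q_v+O(\eta^2)$.
Hence $\hat Q_v=-32\eta+O(\eta^2)$, that is, $X_v=1+O(\eta)$.

Suppose instead that $\sum_{u\in I(v)}X_u\ge\theta_v+0.1$.
Since \eqref{eq:slack} is nonnegative, $\hat Y_v\le-64\eta+O(\eta^2)$.
As $\hat Q_v\le O(\eta^2)$, constraint \eqref{eq:R2} is slack, so $\nu_v=0$.
By \eqref{eq:twosided}, $\hat Q_v=O(\eta^2)$, that is, $X_v=O(\eta)$.

Thus, for small enough $\eta$, every node satisfies $X_v\ge-0.01$ and
\begin{equation}
\label{eq:gate}
\sum_{u\in I(v)}X_u\le\theta_v-0.1\ \Longrightarrow\ X_v\ge0.99,\qquad
\sum_{u\in I(v)}X_u\ge\theta_v+0.1\ \Longrightarrow\ X_v\le0.01 .
\end{equation}

\emph{Step 5: decoding.}
Compute each $X_v$ to within $0.01$, which takes polynomial time.
Label $v$ with $0$ if the computed value is at most $0.05$, with $1$ if it is at least $0.95$, and with $\bot$ otherwise.

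Consider a NOR gate.
If both inputs are labeled $0$, their values sum to at most $0.12$.
If one is labeled $1$, their values sum to at least $0.93$.
In both cases \eqref{eq:gate} gives the required output.

Consider a PURIFY gate with input $u$ and added node $u'$.
If $u$ is labeled $0$, then $X_{u'}\ge0.99$, and both outputs are labeled $0$.
If $u$ is labeled $1$, then $X_{u'}\le0.01$, and both outputs are labeled $1$.
In every case, either $X_{u'}\ge0.4$ and the output with threshold $0.3$ is labeled $0$, or $X_{u'}\le0.6$ and the output with threshold $0.7$ is labeled $1$.

So every $\varepsilon$-equilibrium yields a solution of the \textsc{Pure-Circuit} instance.
The game can be constructed in polynomial time, which completes the reduction.
\end{proof}

\end{document}
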